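# Short Rings Set the Worst-Case Capacity of One-Way AGV Floors with Fixed Re-entrant Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a floor of one-way FIFO segments, two places per segment suffice to keep automated guided vehicles (AGVs) out of deadlock. The known price of that guarantee is a bound on the flow of each segment, independent of the size of the floor. We show that a network can pay far more. We consider fixed routes that may revisit segments, on strongly connected floors of $N$ segments with bounded degree and storage. Let $N_d$ count the rings that store $d+1$ vehicles, and let $\varphi=\max_d N_d^{1/d}$. The load that can be carried for every demand is $1/\varphi$, up to powers of $\log N$. An online rule with a look-ahead of $2N^2$ segments attains it. No rule with finite look-ahead does essentially better, and on exponentially long routes no rule at all does. On the one-way grid with two places per segment, the capacity is $\Theta(N^{-1/7})$ for every finite look-ahead of at least $2N^2$. On that grid, forbidding vehicles to wait in crossings costs a factor $\Omega(N^{4/77}/\log N)$ for some demand.

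## I. Introduction

A designer of an AGV floor needs to know that the floor will not stop, and how much it will carry. For floors of one-way FIFO segments, Lin, Nguyen, Zhang and Kawahara [1] settle the first point. Their guard, OpenRing, refuses the moves that would close a ring of full segments, and it keeps the floor live under any planner. On the second point they prove that a segment with $B$ places and traversal time $T_s$ carries at most $B/T_s$ if no AGV may be stranded in a crossing. They attain this bound on a single lane and leave the capacity of a network open.

It is natural to expect that a network attains the bound up to a constant. Packets on edge-simple paths can be routed at a constant fraction of link capacity with buffers of constant size [2]. Jobs that revisit machines can be processed at full capacity when buffers are unbounded [3]. An AGV floor has neither advantage. Its buffers are small, and a vehicle with a long list of tasks returns to the same aisles many times.

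This combination changes the order of the capacity. AGVs that circle the same block use up its places. When one place is left, they can still move, but nobody else can drive along the block without closing the ring. Traffic that needs the block must wait until one of them leaves. Such a block is rare at low load, but a large floor has many blocks. We ask three questions.

- (Q1) What load can a given floor carry, whatever the routes are?
- (Q2) Can a planner with more foresight carry more?
- (Q3) What does keeping AGVs out of crossings cost on a network?

We answer them for fixed routes that may revisit segments, on floors of bounded degree and storage. The answers depend on one number, the *ring index* $\varphi$ of the floor. The contributions are the following.

- **A rule that attains the ring index (Q1).** On every floor, an online rule with look-ahead $2N^2$ carries every demand up to a load $\Omega(1/(\varphi\log^3N))$ per segment. The guarantee does not depend on the lengths of the routes.
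- **Matching limits (Q2).** On every strongly connected floor there is a demand, with routes of length polynomial in $N$ and the look-ahead, that limits every rule with that look-ahead to $O(\log N/\varphi)$. A demand with exponentially long routes limits every rule to $O(\log^2N/\varphi)$. When $\varphi\ge N^{\varepsilon}$ for a fixed $\varepsilon>0$, the bounds for finite look-ahead match up to a constant.
- **A polynomial price (Q3).** On the one-way grid with $B=2$, some demand can be carried $\Omega(N^{4/77}/\log N)$ times faster if AGVs may wait in crossings. On a lane, the cost of the guarantee is a constant [1].

Section II discusses earlier work and Section III fixes the model. Section IV gives the rule, Section V the limits, and Section VI the resulting capacities. The Appendix contains all proofs.

## II. Related Work

**Table I. Share of the flow bound that can be guaranteed.**

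| Setting | Storage | Revisits | Share |
|---|---|---|---|
| Packet routing [2], [4] | constant, with overtaking | no | $\Theta(1)$ |
| Job shops with many copies [3] | unbounded | yes | $1$ |
| One lane, no crossing delay [1] | constant, FIFO | no | $1$ |
| This paper | constant, FIFO | yes | $1/\varphi$, up to logarithms |

*Deadlock avoidance.* A one-step test avoids deadlock when every resource holds at least two units [5], and bubble flow control reserves a free buffer on each ring [6]. OpenRing [1] carries these ideas to FIFO segments under an arbitrary planner. We use its model of counted moves and determine how the rings limit throughput.

*Routing and scheduling.* Leighton, Maggs and Rao [2] schedule edge-simple paths in time linear in congestion plus dilation, and buffers of size two suffice [4]. Their buffers need not be FIFO. Giaccone, Leonardi and Shah [7] trade buffer size against throughput in lossless packet networks. Our Theorem 3 borrows two devices. One is a resource for every subset of routes of a given size, which Cole, Maggs and Sitaraman [8] used for wormhole routing. The other is a family of jobs on widely separated time scales, from the job shop bounds of Feige and Scheideler [9] and Mastrolilli and Svensson [10]. Here every move takes unit time and every route has unlimited copies, so the loss is due to storage alone.

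*Product-form networks.* The stationary law of our rule is of the kind found in Kelly's FIFO networks [11] and in networks with jump-over blocking [12]. We claim no novelty for the form of that law, and we prove the version we need. An AGV cannot jump, so in our rule it pushes the AGV ahead, much as in priority inheritance [13]. The moves are then executed in their order of dependence, as in [14].

## III. Problem Formulation

### A. Floor and moves

A floor is a directed graph without loops on $N\ge2$ *segments*, together with entries and exits. An arc is a permitted turn. Entries have only outgoing arcs and exits only incoming arcs. All in-degrees and out-degrees are at most $D\ge2$. Segment $s$ is FIFO and has $b_s\in\{1,\dots,B\}$ places. The floor is *strongly connected* if the graph on its segments is, and some entry and some exit are attached to it. Constants in $O$, $\Omega$ and $\Theta$ depend only on $B$ and $D$.

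A *route* is a finite walk from an entry, through at least one segment, to an exit. As in [1], it may repeat segments. Routes are not changed. A *move* takes an AGV from an entry, or from the head of a segment, to the next element of its route. If that element is a segment, it must have a free place, and the AGV joins its tail. Moves are applied one at a time, as in the ledger of [1]. An AGV is *delivered* when it reaches its exit.

Time is divided into *steps*. In a step, each AGV makes at most one move and each segment releases at most one AGV. Our limits hold for all such schedules.

Our rule uses simpler steps. Call segments and entries *sites*. The moves in one step of the rule touch pairwise disjoint sites. With bounded traversal times, headways and crossing sizes, such a step takes bounded physical time. The results therefore transfer to the cell model of [1] up to constant factors.

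### B. Demand and rules

A *demand* $\lambda$ is a finite set of routes $r$ with rates $\lambda_r>0$. The load of segment $s$ is
$$a_s=\sum_r\lambda_r\cdot(\text{number of visits of }r\text{ to }s),$$
and the *peak load* is $\max_s a_s$. Entries never run out of AGVs. A rule, possibly randomized, *carries* $\lambda$ if, starting from the empty floor, it almost surely delivers at least $\lambda_rt-o(t)$ AGVs of each route $r$ in $t$ steps.

An *unrestricted* rule knows all routes and chooses which route to admit next.

A rule with *window* $W$ sees a bounded part of the future, as a rolling-horizon planner does [15]. The AGVs queued at an entry have independent routes, drawn from the routes of that entry with probabilities proportional to $\lambda_r$. The rule knows $\lambda$ and the past. It also knows the next $W$ moves of every AGV on the floor and of the first $W$ AGVs at each entry.

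### C. Rings

A *ring* is a directed cycle of distinct segments. Its *storage* is the sum of their places. For $d\ge1$, let $N_d$ be the number of rings of storage $d+1$. Define the ring index $\varphi$ and a logarithmic factor $m$ by
$$\varphi=\max\Bigl\{1,\ \max_{d\ge1}N_d^{1/d}\Bigr\},\qquad m=1+\frac{\ln N}{\ln(2\varphi)}. \tag{1}$$
Always $m=O(\log N)$, and $m\le1+1/\varepsilon$ if $\varphi\ge N^\varepsilon$.

### D. Problem statement

The *guaranteed capacity* $\kappa$ of a floor is the supremum of all $\theta$ such that every demand of peak load at most $\theta$ is carried by some unrestricted rule. Define $\kappa_W$ in the same way for rules with window $W$. An unrestricted rule can draw the random routes itself, so
$$\kappa_W\le\kappa\le1. \tag{2}$$
The last inequality is the flow bound in our units. We determine how far below it $\kappa$ and $\kappa_W$ lie.

## IV. The Two-Hole Rule

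The rule first generates moves by a random process in a virtual time, and then packs them into steps. Scale the demand to peak load $1$, and put
$$\theta=\frac{1}{(2D)^4\varphi}. \tag{3}$$

### A. Cascades

A state lists the AGVs on each segment in order, each with its route and its position on that route. Let $n_s$ be the number of AGVs on $s$. A state, or its occupancy vector $n$, is *resting* if $n_s\le b_s$ for all $s$ and every ring has at least two free places. Removing an AGV keeps a state resting. The condition can be tested by shortest-path computations, with free places as lengths.

AGVs of route $r$ arrive as a Poisson process of rate $\theta\lambda_r$ in virtual time. Each segment has an independent Poisson clock of rate $1$. An arriving AGV becomes *active*. So does the head of a nonempty segment whose clock fires. The following *cascade* then runs in zero virtual time.

1. Move the active AGV to the next element of its route, ignoring storage.
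2. If it has exited, or if the state is resting, stop.
3. Otherwise make the head of the segment it entered active, and return to 1.

The *background* of a move is the state of all AGVs other than the active one. It is resting, and its occupancy vector is the same for all moves of a cascade.

**Lemma 1 (Product form).** Every cascade ends. The resting states form a finite irreducible Markov chain with stationary law
$$\pi(x)\ \propto\prod_{\text{AGVs }v\text{ in }x}\theta\lambda_{r(v)},$$
where $r(v)$ is the route of $v$. Each move of route $r$ is made with background $y$ at long-run rate $\theta\lambda_r\pi(y)$. For every nonnegative integer vector $k$,
$$\pi(n\ge k)\le\theta^{\sum_sk_s}. \tag{4}$$

A single cascade may be very long, since its AGVs may circle a ring many times. The lemma controls the total work of all cascades, whatever the routes are.

### B. Shifts

Cut a cascade after each move whose target is an exit or has a free place in the background. We call the pieces *shifts*. A shift follows a walk $s_0\to s_1\to\dots\to s_{j+1}$, where $j\ge0$ and $s_1,\dots,s_j$ are full in the background.

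**Lemma 2 (Shifts can be driven).** The segments $s_1,\dots,s_j$ are distinct. The moves of a shift are legal when made in reverse order, and they produce the same state as in the cascade.

The second free place on each ring is what lets a shift return to the segment where it began.

### C. The rule

**Algorithm 1 (Two-hole rule).** Repeat the following.

1. Continue the virtual process, one shift at a time, until at least $N^2$ new moves have been generated. These shifts form a *batch*.
2. Execute each shift in reverse order, one move per step. Start it as soon as all earlier shifts of the batch that share a site with it have finished.
3. Wait until the batch is finished.

**Theorem 1 (Attainable load).** On every floor, Algorithm 1 has window $2N^2$ and carries every demand up to a peak load $\Omega(1/(m^3\varphi))$.

The floor runs at the load at which nearly full rings create only a bounded amount of work per unit of time. That work can be done serially, and everything else runs in parallel.

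## V. Limits on Every Rule

In this section the floor is strongly connected. If $\varphi<32D^4$, both theorems below follow from (2). We therefore assume $\varphi\ge32D^4$ in the constructions.

### A. Tours and spells

**Lemma 3 (Disjoint rings).** For some $d\le2m$ there are $n$ disjoint rings of storage $d+1$ such that $\psi=n^{1/d}$ satisfies $\varphi/(2D^2)\le\psi\le\varphi$. In particular, $\psi\ge2e^2$.

Fix these rings. Fix also a closed walk that uses every turn between segments, and call it the *tour*. Its length $J$ can be chosen with $N\le J\le DN^2$. A *spell* is a number of consecutive laps of one of the fixed rings, inserted into a tour where it visits that ring.

Every route below consists of a simple path from a fixed entry to the start of the tour, one or more tours with or without spells, and a simple path to an exit. An AGV *circles* a ring while it is on the ring and its next move follows the ring.

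**Lemma 4 (Blocking).** Consider a schedule that delivers infinitely many AGVs on such routes. During any period throughout which $d$ given AGVs circle one of the fixed rings, no other AGV makes a complete tour.

### B. Rules with a window

**Theorem 2 (Finite foresight).** On every strongly connected floor and for every $W\ge1$,
$$\kappa_W=O(m/\varphi).$$
The bound is witnessed by a demand whose routes have length polynomial in $N$ and $W$.

The rule may see that $d$ AGVs are heading for spells on one ring, but it cannot hold them back. Segments are FIFO, so the touring traffic pushes them there.

### C. Unrestricted rules

A rule that knows all routes can try to keep spells apart, or to let them block at the same time. Spells of very different lengths defeat both plans.

**Theorem 3 (Unlimited foresight).** On every strongly connected floor,
$$\kappa=O(m\log N/\varphi).$$
The bound is witnessed by a demand whose routes have length $N^{O(m\varphi)}$.

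## VI. The Capacity of a Floor

Theorems 1–3 and (2) give the main result.

**Corollary 1 (Capacity).** On every strongly connected floor and for every $W\ge2N^2$,
$$\Omega\Bigl(\frac1{m^3\varphi}\Bigr)\le\kappa_W\le O\Bigl(\frac m\varphi\Bigr),\qquad \kappa_W\le\kappa\le O\Bigl(\frac{m\log N}\varphi\Bigr).$$

On a family of such floors, the flow bound is thus attainable for all demands up to a polylogarithmic factor exactly when $\varphi$ is polylogarithmic.

The *one-way grid* has even numbers of rows and columns with alternating directions, oriented so that its boundary is a ring. All turns that respect the directions are permitted, and entries and exits lie at the ends of the aisles.

**Corollary 2 (Exact exponent).** Fix $g$. Consider strongly connected floors with $B$ places on every segment, no ring of fewer than $g$ segments, and $\Theta(N)$ rings of $g$ segments. For every $W\ge2N^2$,
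$$\kappa_W=\Theta\bigl(N^{-1/(gB-1)}\bigr),\qquad \kappa=O\bigl(N^{-1/(gB-1)}\log N\bigr),$$
with constants that depend on the family. For the one-way grid with $B=2$, the exponent is $1/7$.

A block of this grid has eight places. Eight circling AGVs deadlock it, and the chance of finding seven there sets the capacity.

To model a rule that may store one AGV in each crossing, treat each crossing as an additional segment with one place.

**Corollary 3 (Price of empty crossings).** On the one-way grid with $B=2$ there is a demand $\lambda$ with the following properties. No unrestricted rule carries $\alpha\lambda$ unless $\alpha=O(N^{-1/7}\log N)$. If AGVs may wait in crossings, $\alpha\lambda$ is carried for some $\alpha=\Omega(N^{-1/11})$. The ratio is $\Omega(N^{4/77}/\log N)$.

## VII. Discussion

*Ring storage as a design quantity.* Safety in [1] depends on the storage of a single segment. Guaranteed capacity depends on the total storage of a ring. On the grid, a third place per segment changes the exponent from $1/7$ to $1/11$, although it changes the flow bound by only a constant factor.

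*What is not proved.* The limits concern worst-case demands whose routes repeat segments and cannot be changed. They say nothing about routes without repeats or about planners that may take detours. Whether routes without repeats always admit a constant share of the flow bound is not decided here. Logarithmic gaps remain in Corollary 1, and Theorem 3 uses exponentially long routes.

*Relation to the guard.* Algorithm 1 delivers every AGV it admits, so it never closes a ring of full segments whose heads wait for each other. Its throughput bound assumes that its order is kept and that there are no disturbances. It does not cover an order that expires, as the orders of OpenRing do.

## VIII. Conclusion

For fixed routes that may revisit segments, the short rings of a strongly connected one-way floor determine its guaranteed capacity up to logarithmic factors. Keeping two free places on every ring between cascades attains that capacity, and foresight improves it by at most such factors. On a grid, the resulting loss against the flow bound grows polynomially with the size of the floor.

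## Appendix: Proofs

### A. The two-hole rule

**Proof of Lemma 1.** Let route $r$ have $L_r$ segments. A *stage* is $\sigma=(r,k)$ with $1\le k\le L_r+1$. For $k\le L_r$, let $s(\sigma)$ be the $k$-th segment of $r$. The last stage is the exit.

Describe a move of a cascade by the *pair* $(y,\sigma)$ of its background and the stage that the active AGV enters. Let $w(y)$ be the product in the lemma, and give the pair the weight $w(y)\theta\lambda_r$. We consider all pairs with $y$ resting.

A pair is *terminal* if $\sigma$ is an exit, or if adding an AGV to $s(\sigma)$ keeps $y$ resting. It is *initial* if $k=1$, or if adding an AGV to $s(r,k-1)$ keeps $y$ resting.

The successor of a non-terminal pair is obtained by appending $\sigma$ to $s(\sigma)$, removing the head of that segment, and advancing the stage of the removed AGV. This preserves the weight and the background occupancy. It is a bijection from non-terminal pairs to non-initial pairs: the inverse puts $(r,k-1)$ at the head of its segment and removes the tail. Each application increases the sum of the positions of the AGVs on their routes. Hence the pairs split into disjoint finite sequences of constant weight, each running from an initial pair to a terminal pair. These sequences are the cascades.

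Fix a resting state $x$. The cascades that leave $x$ start at the following pairs:

- one pair of weight $w(x)\theta\lambda_r$ for each route $r$, given by an arrival;
- one pair of weight $w(x)$ for each nonempty segment, given by its head.

In both cases the weight is $w(x)$ times the rate of the transition. The cascades that end in $x$ end at the following pairs:

- one pair of weight $w(x)\theta\lambda_r$ for each route $r$, given by an exit;
- one pair of weight $w(x)$ for each nonempty segment, given by its tail.

The two totals agree. Since weight is constant along a cascade, this is global balance, and $\pi$ is stationary.

Repeated firing of clocks leads from every state to the empty state. As $\pi$ is positive everywhere, the chain is irreducible. Every pair lies on exactly one cascade, so by the ergodic theorem it occurs at rate $\theta\lambda_r\pi(y)$.

Summing over the stages of the AGVs shows that a resting occupancy $n$ has probability proportional to $\prod_s(\theta a_s)^{n_s}$. The map $n\mapsto n-k$ is injective from the resting vectors with $n\ge k$ to the resting vectors. Since $a_s\le1$, this gives (4). ∎

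**Proof of Lemma 2.** Let $n$ be the background occupancy. If $s_1,\dots,s_j$ contained a repeat, they would contain a ring with no free place, and $n$ would not be resting.

Before the shift, $s_0$ is either an entry or a segment holding $n_{s_0}+1\le b_{s_0}$ AGVs, with the active AGV at its head. Every other segment $s$ holds $n_s$. In particular, neither $s_0$ nor $s_{j+1}$ is among $s_1,\dots,s_j$.

If $s_{j+1}\ne s_0$, then $s_{j+1}$ is an exit or has room. If $s_{j+1}=s_0$, then $s_0,\dots,s_j$ is a ring whose free places in $n$ all lie on $s_0$. There are at least two of them, so $s_0$ has room even with the active AGV on it.

In both cases the move $s_j\to s_{j+1}$ is legal. It makes room for $s_{j-1}\to s_j$, and so on back to $s_0$. Each segment loses the same head and gains the same tail as in the cascade. ∎

A *cluster* is a connected component of the full segments, with the directions of turns ignored. Put
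$$M=\Bigl\lceil\frac{4\ln N}{\ln(1/\theta)}\Bigr\rceil\le4m.$$
A background is *crowded* if it has a cluster of more than $M$ segments. A cascade is *fast* if it consists of one shift and its background is not crowded. Otherwise it is *slow*.

**Lemma 5 (Slow work is rare).** In the long run, there are at most $N$ moves per unit of virtual time. At most $2M+3$ of them belong to slow cascades.

*Proof.* By Lemma 1, the rate of all moves is $\theta(\sum_sa_s+\sum_r\lambda_r)\le2\theta N\le N$, and their backgrounds have law $\pi$.

A connected set of $j$ segments is covered by an undirected walk of $2(j-1)$ edges. There are therefore at most $N(2D)^{2j}$ such sets. Full segments are nonempty, so (3) and (4) give
$$\pi(\text{crowded})\le N\bigl((2D)^2\theta\bigr)^{M+1}\le N\theta^{M/2}\le1/N.$$
Moves with a crowded background thus have rate at most $1$.

A cut inside a cascade follows a move into a segment that has room but cannot take the AGV at rest. That segment lies on a ring $R$ with exactly two free places in the background. Let $R$ have storage $d+1$, so that $|R|\le d+1$. The free places can be distributed in at most $|R|^2$ ways, and by (4) each way has probability at most $\theta^{d-1}$. Moves into the segments of $R$ have rate at most $\theta|R|$. The rate of cuts inside cascades is therefore at most
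$$\sum_{d\ge1}(d+1)^3N_d\,\theta^d\le\sum_{d\ge1}(d+1)^3\,256^{-d}\le1. \tag{5}$$

A cascade with $j\ge1$ such cuts has at most $2j$ shifts. If its background is not crowded, each shift has at most $M+1$ moves. These cascades contribute at most $2(M+1)$ moves per unit of virtual time. ∎

**Proof of Theorem 1.** *Validity.* By Lemma 2, a shift has at most $N+1$ moves. A batch thus has at most $N^2+N\le2N^2$ moves, and it can be generated within the window. Shifts that share a site keep their order, and shifts on disjoint sites commute. So the execution is legal and reproduces the virtual process.

*A potential.* Schedule the shifts of a batch in the order of their generation. Let $h_u$ be the step, counted from the start of the batch, at which the latest scheduled shift touching site $u$ finishes. Initially $h_u=0$. Put
$$Z=\sum_ue^{h_u/(M+1)},\qquad p_u=\frac{e^{h_u/(M+1)}}{Z}.$$
The batch takes at most $(M+1)\ln Z$ steps, with $Z$ taken at its end. At its start, $\ln Z=O(\log N)$.

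A shift of $k$ moves touches a set $U$ of at most $k+1$ sites. It sets their values to $k+\max_{u\in U}h_u$. It therefore multiplies $Z$ by at most
$$1+(k+1)\,e^{k/(M+1)}\sum_{u\in U}p_u. \tag{6}$$

*Slow cascades.* By (6), a shift raises $\ln Z$ by at most $k+\ln(k+2)\le3k$. By Lemma 5, slow cascades raise $\ln Z$ at long-run rate $O(M)$.

*Fast cascades.* A fast cascade has $k\le M+1$. It raises $\ln Z$ by at most $e(M+2)\sum_{u\in U}p_u$.

We claim that in every resting state $x$, the fast cascades that touch a given site $u$ have total rate $O(M)$. Suppose that some fast cascade can start in $x$. Then $x$ is an uncrowded background plus at most one AGV, so its clusters have at most $2DM+1$ segments. The inner segments of a shift are full in $x$. A shift that touches $u$ therefore starts at $u$, next to $u$, or next to a cluster of $x$ that contains $u$ or is adjacent to it. There are $O(M)$ such starting sites. A segment starts cascades at rate at most $1$, and an entry at rate at most $\theta D\le1$. This proves the claim.

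The vector $p$ is determined before the cascade and sums to $1$. Hence the increase of $\ln Z$ due to fast cascades has conditional mean rate $O(M^2)$ at all times. Its jumps and jump rates are bounded. By the strong law for martingales, its long-run rate is almost surely $O(M^2)$.

*Throughput.* By Lemma 5, at most $1/N$ batches start per unit of virtual time, so their initial values of $\ln Z$ contribute $O(1)$. One unit of virtual time thus takes $O(M^3)$ steps in the long run. By Lemma 1, it delivers $\theta\lambda_r$ AGVs of route $r$. The rule therefore carries $\Omega(\theta/M^3)\,\lambda$, where $\lambda$ has peak load $1$. ∎

### B. Limits on every rule

**Proof of Lemma 3.** Choose $d$ with $N_d=\varphi^d$. A ring of storage $d+1$ has at most $d+1$ segments. At most $D+\dots+D^d\le D^{d+1}$ such rings pass through a given segment. Greedy selection gives $n$ disjoint rings with
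$$\varphi^d\ge n\ge\frac{\varphi^d}{(d+1)D^{d+1}}\ge\Bigl(\frac{\varphi}{2D^2}\Bigr)^d.$$
Since $\varphi\ge32D^4$, we have $\psi\ge64$ and $\psi^2\ge2\varphi$. Hence $d=\ln n/\ln\psi\le2\ln N/\ln(2\varphi)\le2m$. ∎

**Proof of Lemma 4.** A tour uses every turn, so the touring AGV circles the ring at some moment. At that moment $d+1$ AGVs circle it. The ring is then full, and each of its heads waits for the next segment of the ring. None of them ever moves again. No AGV admitted later can complete a tour, so only finitely many AGVs are delivered. ∎

**Proof of Theorem 2.** *The demand.* Put
$$P_0=2BN(W+3)+1,\qquad P=(W+J+1)P_0,$$
$$Q=\lceil e^2dPn/\psi\rceil,\qquad \ell=4JPn.$$
A route has $W$ tours without spells, followed by $W$ *random tours*. Independently, each random tour has with probability $1/P$ one spell of $\ell$ laps, on a ring chosen uniformly among the $n$ fixed rings. Otherwise it has no spell. The rates of the routes are proportional to their probabilities. Their lengths are polynomial in $N$ and $W$. The mean number of visits of a route to any one segment is at most
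$$2WJ+2+\frac{W\ell}{Pn}\le\frac{2W\ell}{Pn}. \tag{7}$$

A random tour is *revealed* by the move that leaves its AGV $W$ moves before the start of that tour. This happens on the floor, and a move reveals at most one tour. Until then the rule has no information about the content of the tour. The contents, listed in order of revelation, are therefore independent and identically distributed.

Suppose that a rule with window $W$ carries the demand with total rate $\nu>0$. Then Lemma 4 applies almost surely.

*Claim 1.* In any run of consecutive moves that reveals $P_0$ tours, some AGV makes two complete tours. Moreover, every AGV on the floor at the start of the run moves during it.

Suppose that no AGV makes two complete tours. Then no AGV both enters and exits during the run, so at most $2BN$ AGVs move. Each of them moves within at most three tours, and so reveals at most $W+3$. This gives fewer than $P_0$ reveals, a contradiction. An AGV that makes two complete tours enters and later leaves every segment. By FIFO, the AGVs that were on that segment at the start have left it. This proves the claim.

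*Bad groups.* Split the revealed tours into consecutive groups of $Q+P$. A group is *bad* if $d$ of its first $Q$ tours have spells on the same ring.

The number of these $Q$ tours with a spell on a given ring is binomial. Its mean $x=Q/(Pn)$ satisfies $e^2d/\psi\le x\le d$. It equals $d$ with probability at least
$$(x/d)^d\,e^{-2x}\ge\psi^{-d}=1/n.$$
Mallows' inequality [16] states that multinomial counts $X_i$ satisfy $\Pr(X_i\le x_i\text{ for all }i)\le\prod_i\Pr(X_i\le x_i)$. So a group is bad with probability at least $1-(1-1/n)^n>1/2$. Groups are independent, so almost surely more than half of them are bad in the long run.

*Claim 2.* The first and last reveals of a bad group are at least $\ell$ steps apart.

Suppose not. Then each AGV makes at most $\ell$ moves during the group. A spell has at least $2\ell$ moves, and $\ell>W$. An AGV whose spell is revealed in the group thus stays more than $W$ moves from the end of that spell until the group ends. In particular, it reveals no further tour in the group. The $d$ spells on the common ring therefore belong to $d$ different AGVs.

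Split the last $P$ reveals into $W+J+1$ runs of $P_0$ reveals each. Each of the $d$ AGVs needs at most $W+J$ moves to reach its spell. By Claim 1, all of them have reached it before the last run begins. They circle the ring throughout that run. By Claim 1 again, another AGV makes a complete tour in that run. This contradicts Lemma 4 and proves the claim.

*The bound.* By Claim 2, at most $2(Q+P)/\ell$ tours are revealed per step in the long run. Every delivered AGV has revealed $W$ tours, so $\nu\le2(Q+P)/(\ell W)$. By (7), the peak load is at most
$$\frac{4(Q+P)}{Pn}\le\frac{4e^2d}{\psi}+\frac8n=O\Bigl(\frac m\varphi\Bigr),$$
where we used $n\ge\psi$ and Lemma 3. ∎

**Proof of Theorem 3.** *The demand.* Let $f=\lfloor d\psi/e\rfloor$. Then $f\ge2d$ and $\binom fd\le(ef/d)^d\le n$. Assign a different fixed ring $R_T$ to each $d$-subset $T$ of $\{1,\dots,f\}$. Define
$$w_{f+1}=J,\qquad \ell_i=4w_{i+1},\qquad w_i=BNf\,\ell_i\qquad(i=f,\dots,1).$$
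Route $i$ makes one tour, with a spell of $\ell_i$ laps on every ring $R_T$ with $i\in T$. Its rate is $\lambda_i=1/\ell_i$. Since $f\le\min\{N,2m\varphi\}$, the routes have length $N^{O(m\varphi)}$.

The spells put a load of at most $d$ on any segment. Outside its spells, a route visits a segment at most $J+2\le2J$ times, and $\sum_i1/\ell_i\le1/(2J)$. The peak load is therefore at most $d+1$.

Fix one schedule that carries $\alpha\lambda$ with $\alpha>0$. All randomness below belongs to the analysis.

*Nested intervals.* Take the first $t$ steps, where $w_1$ divides $t$. Split them into intervals of length $w_1$, and choose one of them, $I_1$, uniformly. For $i=1,\dots,f$, split $I_i$ into intervals of length $w_{i+1}$, and choose one of them, $I_{i+1}$, uniformly.

Let $k_i$ count the AGVs of route $i$ that both enter and exit during $I_i$, and put
$$q_i=\frac{k_i\ell_i}{2w_i}.$$
At most $BN$ AGVs are on the floor when $I_i$ begins. Hence $\mathbb E k_i\ge\alpha w_i/\ell_i-BN-o(1)$ as $t\to\infty$, and
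$$\mathbb E\sum_{i=1}^fq_i\ge\frac{\alpha f-1}{2}-o(1). \tag{8}$$

*Holding a ring.* For $i\in T$, say that $i$ *holds* $R_T$ if one AGV of route $i$ circles $R_T$ throughout $I_{i+1}$. We claim that
$$\Pr(i\text{ holds }R_T\mid I_1,\dots,I_i)\ge q_i. \tag{9}$$

Fix a segment $s$ of $R_T$. During its spell on $R_T$, each of the $k_i$ AGVs leaves $s$ in $\ell_i$ different steps. Discard the first $w_{i+1}$ and the last $w_{i+1}$ of these steps. Each of the remaining $\ell_i/2$ lies in a subinterval throughout which that AGV circles $R_T$. Different AGVs leave $s$ in different steps. So such subintervals contain at least $k_i\ell_i/2$ of the $w_i$ steps of $I_i$, which proves (9).

Suppose that all members of some $T$ hold $R_T$. Then $d$ AGVs circle $R_T$ throughout $I_j$ for every $j>\max T$. Lemma 4 gives
$$q_j=0\qquad\text{for all }j>\max T. \tag{10}$$

*Phases.* Process the indices $1,\dots,f$ in order, exposing $I_{i+1}$ at index $i$. We divide them into phases numbered $k=d,d-1,\dots,1$.

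Phase $k$ begins after some index $a$, with the following data. Each $k$-subset $U$ of $\{a+1,\dots,f\}$ has a ring $\beta(U)=R_T$ with $T\supseteq U$, such that all members of $T\setminus U$ are at most $a$ and hold $R_T$. Phase $d$ begins with $a=0$ and $\beta(U)=R_U$.

After index $i\ge a$, call a $(k-1)$-subset $V$ of $\{i+1,\dots,f\}$ *open* if no $j$ with $a<j\le i$ holds $\beta(V\cup\{j\})$. Let $u_i$ be the number of open sets. It is nonincreasing, and $u_a\le\binom f{k-1}\le n$.

The phase ends at the first $i\ge a$ with $u_i=0$, unless the indices run out first. At that point every $V$ has an index $j$ that holds $\beta(V\cup\{j\})$. We assign that ring to $V$, which provides the data for phase $k-1$. If phase $1$ ends, some ring is held by all its members, and by (10) all later $q_j$ vanish. Thus every index with $q_i>0$ belongs to a phase.

*Each phase contributes little.* Let index $i$ belong to phase $k$. This event, the sets open after $i-1$, and $q_i$ are all determined by $I_1,\dots,I_i$. An open set that contains $i$ is no longer counted after index $i$. By (9), any other open set $V$ ceases to be open with conditional probability at least $q_i$, because $i$ may hold $\beta(V\cup\{i\})$. With $H(u)=\sum_{j=1}^u1/j$, we obtain
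$$\mathbb E\bigl[H(u_{i-1})-H(u_i)\mid I_1,\dots,I_i\bigr]\ \ge\ \frac{\mathbb E[u_{i-1}-u_i\mid I_1,\dots,I_i]}{u_{i-1}}\ \ge\ q_i.$$
Within a phase, the differences of $H$ sum to at most $H(n)\le1+\ln n$. Summing over the $d$ phases gives
$$\mathbb E\sum_{i=1}^fq_i\le d(1+\ln n). \tag{11}$$

*The bound.* By (8) and (11), $\alpha f\le2d(1+\ln n)+1$. The peak load of $\lambda$ is at most $d+1$, and $f\ge d\psi/(2e)$. Hence
$$\kappa\le\frac{(d+1)\bigl(2d(1+\ln n)+1\bigr)}{f}=O\Bigl(\frac{d\log N}{\psi}\Bigr)=O\Bigl(\frac{m\log N}{\varphi}\Bigr).\qquad∎$$

### C. Capacity

**Proof of Corollary 2.** Let $d_0=gB-1$. Then $N_d=0$ for $d<d_0$, and $N_{d_0}=\Theta(N)$. The count in the proof of Lemma 3 gives $N_d\le ND^{d+1}$. So $N_d^{1/d}\le D^2N^{1/d_0}$ for all $d\ge d_0$. Hence $\varphi=\Theta(N^{1/d_0})$ and $m$ is bounded, and Corollary 1 applies.

The one-way grid is strongly connected, because every aisle begins and ends on the boundary ring. Its shortest rings have four segments, and about half of its blocks are such rings. ∎

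**Proof of Corollary 3.** By Corollary 2, some demand of peak load $O(N^{-1/7}\log N)$ is carried by no rule. Let $\lambda$ be that demand scaled to peak load $1$.

Now count each crossing as a segment with one place. The new floor has $\Theta(N)$ segments and bounded degree. Each of its rings contains at least four original segments and four crossings. Its storage is therefore at least $12$, and $\Theta(N)$ rings have storage exactly $12$. As above, the ring index is $\Theta(N^{1/11})$ and $m$ is bounded.

Every passage through a crossing directly precedes or follows a visit to one of the at most four original segments that meet there. So $\lambda$ has peak load at most $4$ on the new floor. By Theorem 1, $\alpha\lambda$ is carried there for some $\alpha=\Omega(N^{-1/11})$. Finally, $1/7-1/11=4/77$. ∎
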